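# Worst-Case Stability and Cost of Linear-Quadratic Receding Horizon Control under a Riccati Convergence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding Horizon Control (RHC) with prediction horizon $T$ and control horizon $\tau$ is considered for continuous-time linear-quadratic problems whose Riccati solution $\mathcal P(t)$ is nondecreasing, such as problems without terminal cost. Suppose that the optimal closed loop decays like $Me^{-\mu t}$ and that $\|BR^{-1}B^\top\|\,\|\mathcal P(t)-P_\infty\|\le\kappa e^{-2\mu t}$. Veldman and Zuazua showed that RHC is stabilizing if $\kappa e^{-2\mu(T-\tau)}<\mu/M$. It is proved here that $1/M$ can be replaced by $\pi^2/8$, and by no larger absolute constant. As $\tau\to0$, the best decay rate that can be guaranteed from $\mu$ and $\kappa$ is determined by the first zero of a Bessel function. For every $\tau$, the worst-case stabilizing horizon is found up to an additive term $O(1/\mu)$. A cost estimate that is sharp as $\tau\to0$ is obtained under a weaker, coordinate-free bound, which need not be exponential. The lower bounds come from an inverse scattering construction of single-input single-output plants.

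**Key words.** Receding horizon control, Riccati equation, stability, lower bounds, inverse scattering

**MSC codes.** 49N10, 93B45, 93D15

## 1. Introduction

In Model Predictive Control (MPC), an optimal control problem is solved on a horizon of length $T$, the solution is applied during a time $\tau\le T$, and the computation is repeated from the new state. The case of an exact plant model is called Receding Horizon Control (RHC). A basic question is how long $T$ must be for the closed loop to be stable and nearly optimal.

For linear-quadratic problems, a terminal cost that makes the Riccati solution decrease gives stability and performance bounds, see [2, 10]. Without a terminal cost the Riccati solution increases, and other arguments are needed. Grüne [7] derived estimates from a bound on the cost in terms of the initial stage cost, and these were carried over to continuous time in [12, 16]. Veldman and Zuazua [14] instead start from the exponential convergence of the Riccati Differential Equation (RDE) and treat RHC as a perturbation of the optimal closed loop. Related exponential estimates are available for infinite-dimensional systems [3], discrete-time systems with modeling errors [13], and stochastic systems [11]. These perturbation arguments give sufficient conditions, but do not determine how much stability a given convergence bound implies. Exact worst cases have recently been computed in [6] for several finite-horizon quantities over norm-bounded discrete-time plants.

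This paper determines how far the nominal results of [14] can be improved when the bound on the RDE is regarded as given. For nondecreasing Riccati solutions, the overshoot of the optimal closed loop can be removed from the stability condition and from the decay rate. Examples show that the resulting threshold and rates are optimal as $\tau\to0$. The stability threshold is also found for all $\tau$, up to an absolute factor.

The method combines the Chandrasekhar factorization of the RDE [8] with ideas from scattering theory. The connection between such fast algorithms and inverse scattering is classical [4]. The number $\pi/2$ below is the Klaus–Shaw threshold for eigenvalues of Zakharov–Shabat systems [9], and the examples use the matrix solutions of the Marchenko equation, see [1].

Section 2 introduces the setting and states the results, which are proved in Section 3. Section 4 gives a scalar example and Section 5 discusses the scope of the results. The plants for the lower bounds are constructed in Appendix A.

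## 2. Main ideas and results

### 2.1. Receding horizon control

After replacing $B$ by $BR^{-1/2}$, the control weight may be taken to be $R=I$. The plant and the cost are
$$
\dot y=Ay+Bu,\quad y(0)=y_0,\qquad J_\infty(u)=\int_0^\infty\big(|Cy|^2+|u|^2\big)\,dt. \tag{2.1}
$$
For a terminal cost matrix $E_T\succeq0$, let $\mathcal P$ solve the RDE
$$
\dot{\mathcal P}=A^\top\mathcal P+\mathcal PA-\mathcal PBB^\top\mathcal P+C^\top C,\qquad \mathcal P(0)=E_T. \tag{2.2}
$$
For $0<\tau\le T$, RHC is the periodic feedback
$$
u_{\rm RHC}(t)=-B^\top\mathcal P(\rho(t))\,y(t),\qquad \rho(t):=T-(t\bmod\tau). \tag{2.3}
$$
From now on, $y$ denotes the resulting trajectory. A quadruple $(A,B,C,E_T)$ of any finite dimensions is called a *problem* if it satisfies the following assumption.

**Assumption 2.1.** The pair $(A,B)$ is stabilizable with $B\ne0$, the pair $(A,C)$ is detectable, and $\dot{\mathcal P}(0)\succeq0$.

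The last condition is automatic for $E_T=0$. A problem is called *elementary* if it is controllable and observable, has one input and one output, and has $E_T=0$.

Under Assumption 2.1, $\mathcal P(t)$ converges exponentially to the stabilizing solution $P_\infty$ of the algebraic Riccati equation [5]. The optimal cost is $J^*_\infty=y_0^\top P_\infty y_0$. With $A_\infty:=A-BB^\top P_\infty$, the error $\mathcal E:=P_\infty-\mathcal P$ satisfies
$$
\dot{\mathcal E}=A_\infty^\top\mathcal E+\mathcal EA_\infty+\mathcal EBB^\top\mathcal E. \tag{2.4}
$$

For $\mu,\kappa>0$, let $\mathcal C(\mu,\kappa)$ be the class of problems for which, with some finite $M_\infty$,
$$
\|e^{A_\infty t}\|\le M_\infty e^{-\mu t},\qquad \|B\|^2\|\mathcal E(t)\|\le\kappa e^{-2\mu t},\qquad t\ge0. \tag{2.5}
$$
In the notation of [14], $\mu=\mu_\infty$ and $\kappa=\|BR^{-1}B^\top\|K_0$. The stability theorem of [14, Subsections 2.3.1 and 3.1] deduces from (2.5) that
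$$
|y(t)|\le M_\infty e^{-\lambda t}|y_0|\qquad\text{with}\quad\lambda=\mu-M_\infty\kappa e^{-2\mu(T-\tau)}. \tag{2.6}
$$

### 2.2. Main idea

Write $\dot{\mathcal P}(0)=Z(0)^\top Z(0)$, with $Z(0)=C$ if $E_T=0$, and let $\dot Z=Z(A-BB^\top\mathcal P)$. Differentiating (2.2) shows that $\dot{\mathcal P}$ and $Z^\top Z$ solve the same linear initial value problem, so they coincide [8]. The function $q:=ZB$ will be called the *profile* of the problem. It follows that
$$
\mathcal E(r)=\int_r^\infty Z^\top Z,\qquad B^\top\mathcal E(r)B=\int_r^\infty q^\top q. \tag{2.7}
$$
By (2.4), $\|Z\|^2=O(\|\mathcal E\|)$. Thus $Z$ and $\dot Z$ decay exponentially, and they are $O(e^{-\mu r})$ in $\mathcal C(\mu,\kappa)$.

The idea is to compare the applied control with the optimal controls for all horizons $r$ at once. Define
$$
f(t,r):=u_{\rm RHC}(t)+B^\top\mathcal P(r)y(t),\qquad g(t,r):=Z(r)y(t). \tag{2.8}
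$$
Differentiation and (2.3) give
$$
\partial_rf=q^\top g,\qquad \partial_tg=\partial_rg+qf,\qquad f(t,\rho(t))=0. \tag{2.9}
$$
The plant enters this transport system only through $q$. For solutions proportional to $e^{st}$, the two differential equations become a Zakharov–Shabat system with potential $q$, which explains the relation to [9].

The upper bounds follow from an energy balance for (2.9). For the lower bounds, note that (2.9) preserves positivity when $q$ is scalar and positive. The following lemma, proved in Appendix A, shows that such profiles can be prescribed almost freely.

**Lemma 2.2.** *Let $\mu,\delta>0$, and let $\bar q:[0,\infty)\to(0,\infty)$ be continuous, with $e^{\mu r}\bar q(r)$ converging to a finite positive limit. Then there is an elementary problem such that, for all $r\ge0$,*
$$
\bar q(r)\le q(r)\le(1+\delta)\bar q(r),\qquad \|B\|^2\|\mathcal E(r)\|\le(1+\delta)\int_r^\infty\bar q^{\,2}. \tag{2.10}
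$$
*The eigenvalues of $A_\infty$ are real and distinct, and the largest is $-\mu$.*

### 2.3. Main results

#### 2.3.1. Exponential convergence

For the class $\mathcal C(\mu,\kappa)$, set
$$
\omega(t):=\sqrt{2\mu\kappa}\,e^{-\mu t},\qquad \Theta(t):=\int_t^\infty\omega=\sqrt{2\kappa/\mu}\;e^{-\mu t}, \tag{2.11}
$$
so that $\int_t^\infty\omega^2=\kappa e^{-2\mu t}$. For $\nu>-1$, let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$.

**Theorem 2.3 (Decay rate).** *Let $0\le\lambda<\mu$ and $\nu=-\frac12-\frac{\lambda}{2\mu}$.*

*(i) If $\Theta(T-\tau)<j_\nu$, then every problem in $\mathcal C(\mu,\kappa)$ satisfies*
$$
|y(t)|\le M_\infty\left(1+\frac{\Theta(T-\tau)}{\sqrt{2\big(j_\nu^2-\Theta(T-\tau)^2\big)}}\right)e^{-\lambda t}|y_0|. \tag{2.12}
$$

*(ii) If $\Theta(T)>j_\nu$, then $\mathcal C(\mu,\kappa)$ contains an elementary problem for which $e^{\lambda t}|y(t)|$ grows exponentially for some $y_0$.*

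The zero $j_\nu$ is continuous in $\nu$, and $j_{-1/2}=\pi/2$. Consequently,
$$
\begin{aligned}
\kappa e^{-2\mu(T-\tau)}<\tfrac{\pi^2}{8}\mu&\ \Longrightarrow\ \text{RHC is exponentially stable for all of }\mathcal C(\mu,\kappa),\\
\kappa e^{-2\mu T}>\tfrac{\pi^2}{8}\mu&\ \Longrightarrow\ \text{RHC is unstable for some problem in }\mathcal C(\mu,\kappa).
\end{aligned}
$$
The two conditions meet as $\tau\to0$, and so do those for every rate $\lambda$.

Rayleigh's inequality $j_\nu^2>4(\nu+1)$, see [15, §15.51], shows that (i) applies to $\lambda=\mu-\kappa e^{-2\mu(T-\tau)}$ whenever this number is nonnegative. This is the rate in (2.6) with $M_\infty$ deleted.

The next result also covers long control horizons.

**Theorem 2.4 (Control horizon).** *(i) If $\Theta(T-\tau)\le\sqrt{1+\mu\tau}$, then RHC is exponentially stable for every problem in $\mathcal C(\mu,\kappa)$.*

*(ii) If $\Theta(T-\tau)\ge40\sqrt{1+\mu\tau}$, then RHC is unstable for some elementary problem in $\mathcal C(\mu,\kappa)$.*

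With $\log_+=\max\{\log,0\}$, the infimum of the horizons $T\ge\tau$ that stabilize the whole class is therefore
$$
\tau+\frac1{2\mu}\log_+\frac{2\kappa}{\mu(1+\mu\tau)}-\frac{\xi}{\mu}\qquad\text{for some }\xi\in[0,\log40].
$$
In particular, the parameter $T-\tau$ in the condition with $\pi^2/8$ cannot be replaced by $T-c\tau$ with $c<1$, even if that constant is reduced.

#### 2.3.2. General convergence bounds

Now let $\omega:[0,\infty)\to(0,\infty)$ be any continuous, nonincreasing, square-integrable function, and set $\Theta(t):=\int_t^\infty\omega\in(0,\infty]$. Let $\mathcal C(\omega)$ be the class of problems with
$$
\|B^\top\mathcal E(t)B\|\le\int_t^\infty\omega^2,\qquad t\ge0. \tag{2.13}
$$
This condition does not depend on the state coordinates and prescribes no decay rate for $A_\infty$. For $\omega$ as in (2.11), $\mathcal C(\omega)$ contains $\mathcal C(\mu,\kappa)$.

**Theorem 2.5 (Stability and cost).** *(i) If $\Theta(T-\tau)<\pi/2$, then RHC is exponentially stable for every problem in $\mathcal C(\omega)$, and*
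$$
J_\infty(u_{\rm RHC})-J_\infty^*\le\tan^2\!\big(\Theta(T-\tau)\big)\;y_0^\top\mathcal E(T)y_0. \tag{2.14}
$$
*In particular, $J_\infty(u_{\rm RHC})\le J^*_\infty/\cos^2\Theta(T-\tau)$.*

*For (ii) and (iii), assume also that $\omega(t)\ge ce^{-\beta t}$ for some $c,\beta>0$.*

*(ii) If $\Theta(T)>\pi/2$, then RHC is unstable for some elementary problem in $\mathcal C(\omega)$.*

*(iii) If $\Theta(T)<\pi/2$, then the supremum of $J_\infty(u_{\rm RHC})/J^*_\infty$ over $\mathcal C(\omega)$ and over initial states with $J_\infty^*>0$ is at least $1/\cos^2\Theta(T)$.*

For $\omega$ as in (ii), a common stabilizing horizon for $\mathcal C(\omega)$ thus exists if and only if $\omega$ is integrable. Take, for example, $\omega(t)=(e+t)^{-1}(\log(e+t))^{-p/2}$ with $p\ge0$. The bound in (2.13) then behaves like $t^{-1}(\log t)^{-p}$, and it guarantees a common stabilizing horizon exactly when $p>2$.

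## 3. Proofs

Throughout this section, $a:=T-\tau$.

### 3.1. An energy inequality

Let $v(t):=f(t,\infty)=u_{\rm RHC}(t)+B^\top P_\infty y(t)$. Then
$$
\dot y=A_\infty y+Bv,\qquad \frac{d}{dt}\,y^\top P_\infty y=|v|^2-|Cy|^2-|u_{\rm RHC}|^2. \tag{3.1}
$$
If $v\in L^2(0,\infty)$, it follows that $y(t)\to0$ and that $J_\infty(u_{\rm RHC})-J_\infty^*=\int_0^\infty|v|^2$. If this holds for every $y_0$, the closed loop is exponentially stable because it is linear and periodic.

Put $U(t,r):=y(t)^\top\mathcal E(r)y(t)$. By (2.7), (2.4), and (3.1), and because $v-f=B^\top\mathcal Ey$,
$$
\partial_rU=-|g|^2,\qquad(\partial_t-\partial_r)U=|v|^2-|f|^2. \tag{3.2}
$$

**Lemma 3.1.** *Let $\lambda\ge0$ and $t_1>0$, and suppose that $V^2:=\int_0^{t_1}e^{2\lambda t}|v|^2dt>0$. There are functions $G,p\ge0$ and a locally absolutely continuous function $h$ on $[a,\infty)$ such that*
$$
h(a)=0,\quad h(\infty)=1,\quad|h'|\le pG,\quad\int_r^\infty p^2\le\|B^\top\mathcal E(r)B\|, \tag{3.3}
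$$
$$
h(r)^2+G(r)^2\le1+V^{-2}U(0,\max\{r,T\})+2\lambda\int_r^\infty G^2. \tag{3.4}
$$
*In $\mathcal C(\mu,\kappa)$, the functions $G^2$, $p^2$, and $1-h$ are $O(e^{-2\mu r})$.*

*Proof.* Let $\tilde f$ and $\tilde g$ equal $f$ and $g$ for $r>\rho(t)$ and vanish elsewhere. By (2.9), $\tilde f(t,r)=\int_a^rq^\top\tilde g$. Use the inner product $\langle x,z\rangle=V^{-2}\int_0^{t_1}e^{2\lambda t}x^\top z\,dt$, for which $\|v\|=1$, and set
$$
h(r)=\langle\tilde f(\cdot,r),v\rangle,\qquad G(r)=\|\tilde g(\cdot,r)\|,\qquad p(r)=\|q(r)v\|.
$$
Then $h'=\langle\tilde g,qv\rangle$, and (3.3) follows from (2.7). The last assertion follows from $Z=O(e^{-\mu r})$.

For fixed $r$, consider
$$
\tilde U(t):=U(t,\max\{r,\rho(t)\})=\int_r^\infty|\tilde g(t,s)|^2ds.
$$
Between sampling times, (3.2) gives $\frac{d}{dt}\tilde U=|v|^2-|\tilde f|^2-|\tilde g|^2$. In the case $r<\rho(t)$, this uses $\dot\rho=-1$ and $f(t,\rho(t))=0$. At a sampling time $\rho$ jumps up, so $\tilde U$ cannot jump up. Multiplying by $V^{-2}e^{2\lambda t}$ and integrating over $[0,t_1]$ gives (3.4), because $\tilde U(t_1)\ge0$ and $h^2\le\|\tilde f\|^2$. ∎

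Under (2.13), every tail integral of $p^2$ is bounded by the corresponding one of $\omega^2$. Integration over the level sets of $w$ then shows that
$$
\int_a^\infty wp^2\le\int_a^\infty w\omega^2\qquad\text{for all nondecreasing }w\ge0. \tag{3.5}
$$

### 3.2. Positivity

Suppose that $q$ is scalar and nonnegative, and that $g(0,r)\ge0$ for $r\ge T$. The latter holds for $y_0=B$, because then $g(0,\cdot)=q$. For $0\le t<\tau$ and $r\ge T-t$, (2.9) gives
$$
f(t,r)=\int_{T-t}^rq(s)g(t,s)\,ds,\qquad g(t,r)=g(0,r+t)+\int_0^t(qf)(s,r+t-s)\,ds. \tag{3.6}
$$
In the variables $t$ and $r+t$, this is a linear Volterra system with a continuous nonnegative kernel. Its Neumann series converges on bounded sets and has nonnegative terms. Repeating the argument in each period shows that $f,g\ge0$ whenever $r\ge\rho(t)$.

Assume in addition that $Z=O(e^{-\mu r})$. Fix $b$ and a function $\sigma$ with $0\le\sigma\le q$. Let $\eta\ge0$ be locally Lipschitz on $[b,\infty)$, with $\eta(b)=0$ and $\eta,\eta'=O(e^{\lambda r})$ for some $\lambda<\mu$. Then $m(t):=\int_b^\infty\eta g\,dr$ is a fixed linear functional of $y(t)$. Whenever $\rho(t)\le b$, positivity gives $f(t,r)\ge\int_b^r\sigma g$ for $r\ge b$. At such times, (2.9), integration by parts, and Fubini's theorem yield
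$$
\dot m(t)\ge\int_b^\infty g(t,r)\left(-\eta'(r)+\sigma(r)\int_r^\infty\sigma\eta\right)dr. \tag{3.7}
$$

### 3.3. Decay rate (Theorem 2.3)

For any real $\lambda<\mu$ and $b\ge0$, let $\nu=-\frac12-\frac\lambda{2\mu}$ and
$$
z(r)=j_\nu e^{-\mu(r-b)},\quad\sigma=\mu z,\quad\phi=cz^{-\nu}J_\nu(z),\quad\psi=cz^{-\nu}J_{\nu+1}(z),
$$
where $c>0$ is chosen such that $\phi(\infty)=1$. The differentiation formulas for Bessel functions [15, §3.2] give
$$
\phi'=\sigma\psi,\qquad\psi'=-\lambda\psi-\sigma\phi,\qquad\phi(b)=0. \tag{3.8}
$$
By the interlacing of zeros [15, §15.22], $J_{\nu+1}$ and $J_{\nu+2}$ are positive on $(0,j_\nu]$. Thus $\phi\ge0$ and $\psi>0$ on $[b,\infty)$. The power series show that $\phi=1+O(e^{-2\mu r})$ and that $e^{\mu r}\psi$ has a positive limit. Finally, (3.8) and the recurrence $zJ_\nu+zJ_{\nu+2}=2(\nu+1)J_{\nu+1}$ give
$$
D:=\phi^2+\psi^2=1+2\lambda\int_r^\infty\psi^2,\qquad\sigma\phi\le(\mu-\lambda)\psi. \tag{3.9}
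$$

*Proof of (i).* Take $b=a$, so that $\omega^2=\theta\sigma^2$ with $\theta=\Theta(a)^2/j_\nu^2<1$. Introduce the weights
$$
w_0=\frac{e^{\lambda r}\phi}{\psi},\quad w_1=\frac{e^{\lambda r}\sigma D}{\psi^2},\quad w_2=\frac{e^{\lambda r}D}{\psi},\quad w_3=\frac{e^{\lambda r}D}{\sigma}.
$$
They are $O(e^{(\lambda+\mu)r})$. Since $\lambda<\mu$, the integrals below converge and there are no boundary terms at infinity. From (3.8), (3.9), and $D\ge1$, it follows that
$$
w_0(a)=0,\quad w_0'=w_1+2\lambda w_0\ge0,\quad w_2'=w_0'\phi,\quad w_2^2=w_1w_3,\quad w_0\le(\mu-\lambda)w_3. \tag{3.10}
$$
Moreover, $w_3$ is nondecreasing, because
$$
w_3'=e^{\lambda r}\sigma^{-1}\big((\mu+\lambda)\phi^2+(\mu-\lambda)\psi^2\big).
$$

Apply Lemma 3.1 and write $\varepsilon=|y_0|^2/(\|B\|V)^2$. By (2.5), the term containing $U$ in (3.4) is at most $\varepsilon\int_r^\infty\omega^2$. Subtracting the identity in (3.9) from (3.4), and using $\phi^2-h^2\le2\phi(\phi-h)$, gives
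$$
G^2-\psi^2-2\lambda\int_r^\infty(G^2-\psi^2)\le2\phi(\phi-h)+\varepsilon\int_r^\infty\omega^2.
$$
Multiply by $w_0'$ and integrate by parts over $[a,\infty)$. By (3.10) and $\phi(a)=h(a)=0$,
$$
\int w_1(G^2-\psi^2)\le\int2w_2(h'-\phi')+\varepsilon\int w_0\omega^2.
$$
Now $2w_2h'\le2w_2pG\le w_1G^2+w_3p^2$, whereas $2w_2\phi'=w_1\psi^2+w_3\sigma^2$. The terms with $w_1$ cancel, and (3.5) and (3.10) leave
$$
\int w_3\sigma^2\le\int w_3p^2+\varepsilon\int w_0\omega^2\le\theta\big(1+\varepsilon(\mu-\lambda)\big)\int w_3\sigma^2.
$$
Hence $1\le\theta(1+\varepsilon(\mu-\lambda))$. As $t_1$ was arbitrary, this means that
$$
\|B\|^2\int_0^\infty e^{2\lambda t}|v|^2dt\le(\mu-\lambda)\frac{\theta}{1-\theta}|y_0|^2,
$$
which also holds if $v\equiv0$. Variation of constants in (3.1) and the Cauchy–Schwarz inequality now give (2.12). ∎

*Proof of (ii).* By continuity, $\lambda$ can be decreased slightly while keeping $j_\nu<\Theta(T)$. It suffices to find a trajectory with $|y(t)|\ge c'e^{-\lambda t}$, $c'>0$, for this new and possibly negative $\lambda$.

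Take $b=T$, so that $\sigma=(j_\nu/\Theta(T))\,\omega$. Lemma 2.2 with $\bar q=\sigma$ and small $\delta$ gives an elementary problem in $\mathcal C(\mu,\kappa)$ with $q\ge\sigma$. Choose $y_0=B$ and $\eta=e^{\lambda r}\phi$. By (3.8), $\int_r^\infty\sigma\eta=e^{\lambda r}\psi$, and the bracket in (3.7) equals $-\lambda\eta$. Thus $m(t)\ge e^{-\lambda t}m(0)$, where $m(0)>0$. ∎

### 3.4. Control horizon (Theorem 2.4)

*Proof of (i).* If $\mu\tau\le1$, then $\Theta(a)\le\sqrt2<\pi/2$ and Theorem 2.3 applies. Otherwise, put $\Delta(r)=\kappa e^{-2\mu r}$ and note that
$$
k:=\int_a^T\Delta\le\tfrac14\Theta(a)^2<\mu\tau.
$$
Since $v-f=B^\top\mathcal Ey$ and $\mathcal E\succeq0$, it holds that $|v-f|^2\le\Delta U$. On $[0,\tau)$, (3.2) therefore gives
$$
\frac d{dt}U(t,T-t)=|v|^2\le\Delta(T-t)\,U(t,T-t).
$$
It follows that $\int_0^\tau|v|^2\le(e^k-1)U(0,T)$.

For $r\ge T$, apply (3.2) along $t\mapsto(t,r+\tau-t)$, with $|v|^2-|f|^2\le2|v|\sqrt{\Delta U}$. Because $\int_r^{r+\tau}\Delta=ke^{-2\mu(r+\tau-T)}$, this shows that
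$$
\sqrt{U(\tau,r)}\le\sqrt{U(0,r+\tau)}+e^{-\mu(r+\tau-T)}\sqrt{k(e^k-1)U(0,T)}.
$$
The numbers $N_i:=\sup_{r\ge T}e^{\mu(r-T)}\sqrt{U(i\tau,r)}$ are finite by (2.5). They satisfy
$$
N_{i+1}\le e^{-\mu\tau}\Big(1+\sqrt{k(e^k-1)}\Big)N_i\le e^{k-\mu\tau}N_i,
$$
and thus decay geometrically. Since $\int_{i\tau}^{(i+1)\tau}|v|^2\le(e^k-1)N_i^2$, it follows that $v\in L^2(0,\infty)$. ∎

*Proof of (ii).* Rescale time so that $\mu=1$. If $\tau\le2$, then $\Theta(T)\ge40e^{-2}>\pi/2$ and Theorem 2.3(ii) applies.

Let $\tau>2$, $d=2\tau+4$, and $\mathcal I=[a+1,a+1+\pi/d]$. Choose a continuous function $\chi\ge0$ supported in $[a,a+2]$, with $\chi=d$ on $\mathcal I$ and $\int\chi^2\le\pi d+1$. Then $\bar q(r)=\max\{e^{a-r},\chi(r)\}$ satisfies
$$
e^{2(r-a)}\int_r^\infty\bar q^{\,2}\le\tfrac12+e^4(\pi d+1)<800(1+\tau)\le\kappa e^{-2a}.
$$
Lemma 2.2 thus gives an elementary problem in $\mathcal C(1,\kappa)$ with $q\ge\bar q$.

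Suppose that $g(0,r)\ge e^{a-r}$ for $r\ge T$, as is the case for $y_0=B$. For $\tau-1\le t<\tau$, use (3.7) with $b=a+1$, $\sigma=d\,\mathbf 1_{\mathcal I}$, and $\eta=\sin(d(r-b))\,\mathbf 1_{\mathcal I}$. The bracket equals $d\,\mathbf 1_{\mathcal I}$, so $\dot m\ge d\,m$.

By (3.6), $g(\tau-1,\cdot)\ge e^{-\tau-1}$ on $\mathcal I$, and hence $m(\tau-1)\ge2e^{-\tau-1}/d$. For $r\ge T$ and $\tau-1\le t<\tau$, it follows that
$$
f(t,r)\ge d\int_{\mathcal I}g\ge d\,m(t)\ge2e^{-\tau-1}e^{d(t-\tau+1)}.
$$
Inserting this into (3.6) and using $(e^d-1)/d\ge e^{d/2}=e^{\tau+2}$ gives
$$
g(\tau,r)\ge e^{a-r-1}\cdot2e^{-\tau-1}\,\frac{e^d-1}{d}\ge2e^{a-r},\qquad r\ge T.
$$
By linearity and periodicity, $Z(T)y(i\tau)\ge2^ie^{-\tau}$ for all $i\in\mathbb N$. ∎

### 3.5. Stability and cost (Theorem 2.5)

*Proof of (i).* Lemma 3.1 with $\lambda=0$ gives $h^2+G^2\le N^2:=1+V^{-2}U(0,T)$. For every $N'>N$, (3.3) then implies $(\arcsin(h/N'))'\le p$. Integrating, letting $N'\downarrow N$, and using (3.5) with $w=1/\omega$ shows that
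$$
\arcsin\frac1N\le\int_a^\infty p\le\frac12\int_a^\infty\Big(\omega+\frac{p^2}{\omega}\Big)\le\Theta(a).
$$
This is equivalent to $V^2\le\tan^2(\Theta(a))\,U(0,T)$. Stability and (2.14) follow from (3.1) as $t_1\to\infty$. The last claim follows from $\mathcal E(T)\preceq P_\infty$. ∎

For the remaining parts, apply Lemma 2.2 with $\mu=2\beta$, $0<\delta<1$, and
$$
\bar q(r)=(1-\delta)\min\{\omega(r),\delta^{-1}e^{-\mu r}\}.
$$
The resulting problem has $q\le\omega$ and thus lies in $\mathcal C(\omega)$. With $\vartheta(r):=\int_T^rq$, it holds that $\vartheta(\infty)\to\Theta(T)$ as $\delta\to0$.

*Proof of (ii).* Fix $\delta$ such that $\vartheta(\infty)>\pi/2$. Use (3.7) with $y_0=B$, $b=T$, $\sigma=q$, and $\eta=e^{-\varepsilon r}\sin(\min\{\vartheta,\pi/2\})$. Where $\vartheta>\pi/2$, the bracket is at least $\varepsilon\eta$. On the compact interval where $\vartheta\le\pi/2$, it equals
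$$
\varepsilon\eta+q\left(\int_r^\infty q\eta-e^{-\varepsilon r}\cos\vartheta\right).
$$
As $\varepsilon\to0$, the expression in parentheses converges uniformly to $\vartheta(\infty)-\pi/2>0$. Hence $\dot m\ge\varepsilon m$ for small $\varepsilon>0$, while $m(0)>0$. ∎

*Proof of (iii).* The problem above is built in Appendix A from a triple $(F,B,H)$. Denote its matrices in (A.1) by $Z_0$ and $W_0$. For $0<\varepsilon<\mu$, apply Step 1 of that appendix to
$$
\begin{pmatrix}F&0\\0&-\varepsilon\end{pmatrix},\qquad\begin{pmatrix}B\\0\end{pmatrix},\qquad\begin{pmatrix}H&1\end{pmatrix}.
$$
This adds a slow, stable, uncontrollable mode. By (A.2) the profile is unchanged, so the new problem is in $\mathcal C(\omega)$.

Block inversion in (A.1) shows that the last entry of the new $Z(r)$ is
$$
e^{-\varepsilon r}-Z_0(r)W_0\int_r^\infty e^{F^\top s}H^\top e^{-\varepsilon s}ds.
$$
The second term is $O(e^{-\mu r})$ uniformly in $\varepsilon$. Its modulus is therefore at most $Kq(r)$, with $K$ independent of $\varepsilon$. For $y_0=(KB^\top,1)^\top$, it follows that
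$$
e^{-\varepsilon r}\le g(0,r)\le e^{-\varepsilon r}+2Kq(r),\qquad J^*_\infty=\int_0^\infty g(0,r)^2dr=\frac1{2\varepsilon}+O(1).
$$

If $J_\infty(u_{\rm RHC})=\infty$ for some $\varepsilon$, there is nothing to prove. Otherwise detectability gives $y,v\in L^2(0,\infty)$, and one can define
$$
\hat f(r)=\int_0^\infty e^{-\varepsilon t}f(t,r)\,dt,\qquad\hat g(r)=\int_0^\infty e^{-\varepsilon(t+r)}g(t,r)\,dt.
$$
For $r\ge T$, Subsection 3.2 gives $0\le f\le v$ and $g(t,r)\ge g(0,r+t)$. In particular, $\hat g(r)\ge e^{-2\varepsilon r}/(2\varepsilon)$. By (2.9),
$$
\hat f'=e^{\varepsilon r}q\hat g,\qquad\hat g'=-e^{-\varepsilon r}\big(q\hat f+g(0,r)\big),
$$
so that $(\arctan(\hat f/\hat g))'\ge e^{-\varepsilon r}q$. For any $\ell>T$, integration over $[T,\ell]$ and the Cauchy–Schwarz inequality yield
$$
J_\infty(u_{\rm RHC})-J_\infty^*=\int_0^\infty v^2\ge2\varepsilon\hat f(\ell)^2\ge\frac{e^{-4\varepsilon\ell}}{2\varepsilon}\tan^2\!\big(e^{-\varepsilon\ell}\vartheta(\ell)\big).
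$$
Divide by $J_\infty^*$ and let $\varepsilon\to0$, then $\ell\to\infty$, and finally $\delta\to0$. ∎

## 4. A scalar example

The plants from Lemma 2.2 may have a large dimension and a large overshoot. The following example shows that restricting these quantities cannot raise the stability threshold by much. Let
$$
A=\mu\tanh(\mu T),\qquad B=1,\qquad C=\mu/\cosh(\mu T),\qquad E_T=0.
$$
Then $\mathcal P(t)=A+\mu\tanh(\mu(t-T))$, $A_\infty=-\mu$, and $M_\infty=1$. Moreover, $\mathcal E(t)\le2\mu e^{-2\mu(t-T)}$, so (2.5) holds with $\kappa e^{-2\mu T}=2\mu$.

Since $A-\mathcal P(r)>0$ for $r<T$, RHC is unstable for every $\tau\in(0,T]$. Even for scalar plants, the constant $\pi^2/8\approx1.23$ can therefore not be replaced by a constant larger than $2$. The profile is $q(r)=\mu/\cosh(\mu(r-T))$, and $\int_T^\infty q$ is exactly $\pi/2$.

## 5. Conclusions and discussions

For nondecreasing Riccati solutions and $\tau\to0$, the number $\Theta(T)$ determines the worst-case stability threshold and decay rate in $\mathcal C(\mu,\kappa)$. It also determines the worst-case cost ratio in $\mathcal C(\omega)$ when $\omega$ decays at most exponentially. The scope of these results is as follows.

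1. **Positive control horizons.** The upper bounds in Theorems 2.3 and 2.5 involve $\Theta(T-\tau)$, and the lower bounds involve $\Theta(T)$. For fixed $\tau>0$, Theorem 2.4 gives the stability threshold only up to an absolute factor, which has not been optimized.

2. **The constant $\kappa$.** The results concern what follows from (2.5). The a priori value of $K_0$ given in [14] itself contains $M_\infty$, and it is not improved here.

3. **Terminal costs.** Assumption 2.1 includes $E_T=sP_\infty$ for $0\le s\le1$. All lower bounds use $E_T=0$, so they also limit theorems that allow arbitrary terminal costs. No upper bound is claimed when $\dot{\mathcal P}(0)$ is indefinite.

4. **Variable sampling.** Lemma 3.1 does not use periodicity. The estimates (2.12) and (2.14) thus hold on every locally finite sampling grid with steps of length at most $\tau$.

5. **Nonlinear plants.** For a $C^1$ plant with an equilibrium at the origin and linearization $(A,B)$, the one-period map of MPC has the one-period map of RHC as its derivative. The stability conditions above then give local exponential stability. The constants in the estimates of [14] for modeling errors are not addressed.

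## Appendix A. Plants with a prescribed profile

This appendix proves Lemma 2.2. Formula (A.2) is the Marchenko formula for the focusing Zakharov–Shabat system, and (A.1) is its matrix form, cf. [1]. All properties that are needed are derived below.

**Step 1: a plant from closed-loop data.** Let $F$ be Hurwitz, let $B\neq0$ be a column, and let $H$ be a row such that $(F,H)$ is observable. Define
$$
\begin{gathered}
Q(r)=\int_r^\infty e^{F^\top s}H^\top He^{Fs}ds,\qquad W=\int_0^\infty e^{Fs}BB^\top e^{F^\top s}ds,\\
\mathcal E(r)=(Q(r)^{-1}+W)^{-1},\qquad Z(r)=He^{Fr}(I+WQ(r))^{-1}.
\end{gathered} \tag{A.1}
$$
Differentiation gives $\dot{\mathcal E}=-Z^\top Z$. Since $\dot Q=F^\top Q+QF$ and $FW+WF^\top=-BB^\top$, it also gives
$$
\frac{d}{dr}\mathcal E^{-1}=-F\mathcal E^{-1}-\mathcal E^{-1}F^\top-BB^\top,
$$
which is (2.4) with $A_\infty=F$.

Set $P_\infty=\mathcal E(0)$, $A=F+BB^\top P_\infty$, and $C=Z(0)$. Equating the two expressions for $\dot{\mathcal E}(0)$ shows that $P_\infty$ is the stabilizing solution of the algebraic Riccati equation. Hence $\mathcal P=P_\infty-\mathcal E$ solves (2.2) with $E_T=0$.

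The pair $(A,B)$ is stabilizable, and it is controllable if $(F,B)$ is. The pair $(A,C)$ is observable, because an unobservable state has zero finite-horizon cost, whereas $\mathcal P(t)\to P_\infty\succ0$. Finally, $Z$ agrees with the factor in Subsection 2.2: both are continuous nonvanishing rows with the same $Z^\top Z$ and the same initial value.

**Step 2: the profile.** Put $\gamma(r)=He^{Fr}B$ and $\gamma_r=\gamma(r+\cdot)\in L^2(0,\infty)$. Let $\Gamma_r$ be the self-adjoint operator on $L^2(0,\infty)$ with kernel $\gamma(r+s+t)$. With $\mathcal Ox=He^{F(r+\cdot)}x$ and $\mathcal Ku=\int_0^\infty e^{Fs}Bu(s)\,ds$, it holds that $Q(r)=\mathcal O^*\mathcal O$, $W=\mathcal K\mathcal K^*$, and $\Gamma_r=\mathcal O\mathcal K$. Therefore
$$
(I+WQ(r))^{-1}=I-\mathcal K\Gamma_r(I+\Gamma_r^2)^{-1}\mathcal O.
$$
Inserting this into $q=ZB$ and $B^\top\mathcal EB=B^\top Q(I+WQ)^{-1}B$ gives
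$$
q=\gamma-\mathcal N\gamma,\qquad(\mathcal N\gamma)(r):=\langle\gamma_r,\Gamma_r(I+\Gamma_r^2)^{-1}\gamma_r\rangle, \tag{A.2}
$$
$$
\int_r^\infty(\gamma-\mathcal N\gamma)^2=\langle\gamma_r,(I+\Gamma_r^2)^{-1}\gamma_r\rangle. \tag{A.3}
$$

**Step 3: extension to continuous data.** Let $X$ be the Banach space of continuous real functions $\gamma$ on $[0,\infty)$ for which $e^{\mu r}\gamma(r)$ has a finite limit, with $\|\gamma\|_X=\sup_re^{\mu r}|\gamma(r)|$. By the Weierstrass theorem, the finite sums $\sum_ic_ie^{-k_i\mu r}$ with distinct positive integers $k_i$ and $c_i\ne0$ are dense in $X$. Each such sum comes from the controllable and observable triple
$$
F=-\mu\,\mathrm{diag}(k_i),\qquad B=(1,\dots,1)^\top,\qquad H=(c_i).
$$

Since $\|\Gamma_r\|\le\|\gamma_r\|_{L^1}$, formula (A.2) defines $\mathcal N\gamma$ for all $\gamma\in X$. For self-adjoint $\Gamma$,
$$
\Gamma(I+\Gamma^2)^{-1}=\tfrac12\big((\Gamma-i)^{-1}+(\Gamma+i)^{-1}\big).
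$$
This operator has norm at most $\frac12$, and it is $1$-Lipschitz in $\Gamma$ by the resolvent identity. Thus $\mathcal N\gamma$ is continuous and $O(e^{-2\mu r})$. For $\|\gamma\|_X,\|\tilde\gamma\|_X\le K$, the same bounds and the Cauchy–Schwarz inequality give
$$
e^{2\mu r}|\mathcal N\gamma(r)-\mathcal N\tilde\gamma(r)|^2\le c_K\int_r^\infty e^{-\mu s}\big(e^{\mu s}|\gamma(s)-\tilde\gamma(s)|\big)^2ds, \tag{A.4}
$$
where $c_K$ depends only on $K$ and $\mu$. In particular, $\mathcal N:X\to X$ is continuous, and (A.3) extends to $X$ by density. As $\Gamma_r^2(I+\Gamma_r^2)^{-2}\preceq(I+\Gamma_r^2)^{-1}$, it follows that
$$
|\mathcal N\gamma(r)|\le\|\gamma_r\|_{L^2}\,\|\gamma-\mathcal N\gamma\|_{L^2(r,\infty)}. \tag{A.5}
$$

**Step 4: the map $\gamma\mapsto\gamma-\mathcal N\gamma$ is onto.** Let $q_*\in X$ and $b=\|q_*\|_X$, and fix $K>\sqrt2\,b\,e^{b^2/(4\mu^2)}$. Let $\pi_K$ denote pointwise truncation to $[-Ke^{-\mu r},Ke^{-\mu r}]$. By (A.4), the $n$-th iterate of $\gamma\mapsto q_*+\mathcal N(\pi_K\gamma)$ has Lipschitz constant at most $((c_K/\mu)^n/n!)^{1/2}$ on $X$. This map therefore has a fixed point $\gamma$.

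For large $r$, it holds that $e^{\mu r}|\gamma(r)|<K$. Suppose that the value $K$ is attained, and let $r_0$ be the last point where this happens. Since $(\mathcal N\gamma)(r)$ depends only on $\gamma_r$, the equation $\gamma-\mathcal N\gamma=q_*$ holds on $[r_0,\infty)$. With $Y(r)=1+\|\gamma_r\|_{L^2}^2/(2\mu)$, (A.5) gives on this interval
$$
-2\mu Y'=\gamma^2\le2b^2e^{-2\mu r}Y,\qquad Y(\infty)=1.
$$
Hence $Y\le e^{b^2/(2\mu^2)}$ and $e^{\mu r_0}|\gamma(r_0)|<K$, a contradiction. The truncation is thus never active, and $\gamma-\mathcal N\gamma=q_*$.

**Step 5: approximation and choice of coordinates.** Choose $\delta'>0$ with $(1+2\delta')^2<1+\delta$, and apply Step 4 to $q_*=(1+\delta')\bar q$. Note that $e^{\mu r}\bar q$ is bounded away from zero. By the continuity of $\mathcal N$, an exponential sum close enough to $\gamma$ therefore gives an elementary problem with
$$
\bar q\le q\le(1+2\delta')\bar q.
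$$
This sum contains the exponent $-\mu$, since $e^{\mu r}q$ does not tend to zero. This proves the claim about $A_\infty=F$. Also, $\mathcal E\preceq Q=O(e^{-2\mu r})$.

Let $\Pi$ be the orthogonal projection onto the span of $B$. Change coordinates by $y=S\tilde y$, where $S=\Pi+\varepsilon(I-\Pi)$ and $0<\varepsilon<1$. This leaves $B$ and $q$ unchanged and replaces $\mathcal E$ by $S\mathcal ES$. Uniformly in $r$,
$$
\|B\|^2\|S\mathcal E(r)S\|\le B^\top\mathcal E(r)B+O(\varepsilon e^{-2\mu r})\le\big((1+2\delta')^2+O(\varepsilon)\big)\int_r^\infty\bar q^{\,2}.
$$
For small $\varepsilon$, this is (2.10). ∎
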